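\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\R{{\mathbb R}}
\def\d{{\rm d}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cY{{\cal Y}}
\def\ve{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ov{\overline}
\def\un{\underline}

\title{Value-at-Risk for random strategies under position limits:\\
sharp tail asymptotics for self-normalised vector integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ portfolios traded adaptively, within compact position limits, in a
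Black--Scholes market. Under non-degeneracy conditions on the limits, the largest
probability that some mix of the portfolios falls $z$ realised standard deviations
below its drift is asymptotic to an explicit multiple of $z^me^{-z^2/2}$ as $z\to\infty$.
This is a chi tail with $m+2$ degrees of freedom instead of $m$. If the covariance is free
to move in every direction, the same order holds for a single hedged mix, whose
standardised loss is standard normal under every nonrandom strategy. For uniformly
non-degenerate limits and $k\ge1$ revision dates fixed in advance, the order is
$z^{m-2^{1-k}}e^{-z^2/2}$.
\end{abstract}

\section{Introduction}

We study the Value-at-Risk (VaR) of investment strategies that react to prices.
Since Merton \cite{Me}, optimal strategies have been sought among all adapted processes.
Risk limits, however, are commonly computed from a Gaussian quantile, which is justified
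for strategies fixed in advance.

Optimal portfolios under a VaR bound at maturity were found by Emmer, Kl\"uppelberg and
Korn \cite{EKK} and by Basak and Shapiro \cite{BS}. Chen, Nguyen and Stadje \cite{CNS}
treat several dates. Kl\"uppelberg and Pergamenchtchikov \cite{KP} impose the bound at all
times, for nonrandom strategies. Chouaf and Pergamenchtchikov \cite{CP} admit random
strategies. They express the VaR of an exposure process $y$ through the
$\alpha$-quantile of
\[
\xi_T(y)=\int_0^Ty_t'\,\d W_t\Big/\Big(\int_0^T|y_t|^2\d t\Big)^{1/2},
\]
and identify the lack of a formula for this VaR as the main obstacle. They avoid it by a
conservative modification of the risk measure, for which the optimal strategy turns out
to be nonrandom. The size of the quantile for other strategies is left open there.

We take the position of a risk manager who knows the limits imposed on the traders but
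not their trading rules. Which multiplier of the realised standard deviation is safe?
Without limits none is, by the law of the iterated logarithm. Under non-degenerate
compact limits we determine the smallest safe multiplier as $\alpha\to0$, for any number
$m$ of portfolios and simultaneously for their mixes. This means maximising the tail of
$M_T'\langle M\rangle_T^{-1}M_T$, and of its projections, over vector martingales with
controlled covariance. Under the conditions stated in Section~\ref{sec:Op} we find the
following.
\begin{itemize}
\item Adaptivity adds exactly two degrees of freedom to the chi-square tail, however
narrow the limits are. The constant is an explicit integral of maximal determinants
(Theorem~\ref{Th1} and Corollary~\ref{Co1}).
\item If the covariance can move in every direction, then one portfolio, hedged against
the other $m-1$, already has a tail with $m+2$ degrees of freedom
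(Corollary~\ref{Co2}).
\item With $0,1,2,3,\dots$ revisions of the strategy, the power of $z$ in the tail of the
full statistic is $m-2,\ m-1,\ m-\frac12,\ m-\frac14,\dots$ (Theorem~\ref{Th2}).
This describes the passage from the nonrandom strategies of \cite{KP} to the random
ones of \cite{CP}.
\end{itemize}

An upper bound of order $z^me^{-z^2/2}$, without the sharp constant, follows from the
mixture inequalities of de la Pe\~na, Klass and Lai \cite{DKL}; see also \cite{APS}.
The lower bounds for adaptive designs in \cite{LW,La,CQRZ} concern growth with the
horizon or the dimension, and do not identify the tail. For scalar martingales, Fan and
Shao \cite{FS} obtain Gaussian tails when the bracket concentrates. Under variance
uncertainty, Zhang \cite{Zh} finds the logarithmic order of the scalar self-normalised
tail. Peng and Zhou \cite{PZ} compute the tail of the non-normalised integral and examine
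Student's statistic by simulation. Proschan and Hunsberger \cite{PH} solve the scalar
problem with one revision and no limits; the order of their answer agrees with the case
$m=k=1$ of Theorem~\ref{Th2}. We know of no earlier exact asymptotics in the vector case.

Three of our tools have earlier sources. The mixture change of measure comes from
sequential analysis \cite{LS,Lal}. The straight switching line used just before maturity
is due to McNamara \cite{Mc}. Schedules of iterated square roots occur in multistage
testing and batched bandits \cite{Ba,PRCS}.

Section~\ref{sec:Mo} describes the market and the limits. Section~\ref{sec:Op} states
the problems and their solutions, and Section~\ref{sec:Pr} contains the proofs. Three
technical lemmas are proved in the Appendix.

\section{The model}\label{sec:Mo}

The market is that of \cite{CP}. A bond and $d$ stocks follow
\[
\d S_0(t)=r_tS_0(t)\,\d t,\qquad
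\d S_i(t)=S_i(t)\Big(\mu_i(t)\,\d t+\sum_{j=1}^d\sigma_{ij}(t)\,\d W_j(t)\Big).
\]
Here $W$ is a standard Brownian motion in $\R^d$ with augmented filtration $(\cF_t)$.
The coefficients are nonrandom and c\`adl\`ag, $\sigma_t$ is invertible, and
$\theta_t=\sigma_t^{-1}(\mu_t-r_t{\bf 1})$ is square integrable on $[0,T]$.
A portfolio process $\pi$ has exposure $y_t=\sigma_t'\pi_t$ and wealth
\begin{equation}\label{wealth}
X_t^y=x\exp\Big(R_t+(y,\theta)_t-\tfrac12\|y\|_t^2+\xi_t(y)\|y\|_t\Big).
\end{equation}
We write $R_t=\int_0^tr_s\d s$, and $(\cdot,\cdot)_t$ and $\|\cdot\|_t$ refer to $L_2[0,t]$.

\begin{definition}
The VaR with multiplier $z$ is $xe^{R_t}-Q_t^z(y)$, where
\[
Q_t^z(y)=x\exp\Big(R_t+(y,\theta)_t-\tfrac12\|y\|_t^2-z\|y\|_t\Big).
\]
It is \emph{breached} if $X_t^y<Q_t^z(y)$, that is, if $\xi_t(y)<-z$.
\end{definition}

The VaR of \cite{CP} corresponds to $z=-\tau_t(\alpha,y)$, where $\tau_t(\alpha,y)$ is the
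$\alpha$-quantile of $\xi_t(y)$. For nonrandom $y$ this is the normal quantile $z_\alpha$.

We consider $m$ portfolios whose exposures are the columns of a $d\times m$ matrix $Y_t$.
The \emph{position limits} are nonrandom nonempty compact sets
$\cK_t\subset\R^{d\times m}$. We assume that $t\mapsto\cK_t$ is c\`adl\`ag in the Hausdorff
distance, and we put $\cK_T=\cK_{T-}$. For example, $\cK_t=\sigma_t'K$ for a compact set
$K$ of allowed portfolio weights. Convexity is not required. Let $\cY$ be the class of
progressively measurable $Y$ with $Y_t\in\cK_t$ almost everywhere. Put
\[
M_t=-\int_0^tY_s'\,\d W_s,\qquad a_t=Y_t'Y_t,\qquad A_t=\langle M\rangle_t=\int_0^ta_s\,\d s .
\]
The limits enter our results through the sets
\[
\cA_t={\rm conv}\{Y'Y:Y\in\cK_t\},\qquad
\cB(s,t)=\{A_t-A_s:Y\in\cY\text{ nonrandom}\},\qquad \cB=\cB(0,T).
\]
By Aumann's theorem \cite{Au}, $\cB(s,t)$ is compact and convex, and its support function
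is the integral of those of the $\cA_u$. In particular,
\begin{equation}\label{Aumann}
\cB(s,t)/(t-s)\to\cA_T\quad\text{as }s\uparrow T,\text{ uniformly in }t\in(s,T],
\end{equation}
and $\cB(0,t)/t\to\cA_0$ as $t\downarrow0$. For every $Y\in\cY$ we have
$A_t-A_s\in\cB(s,t)$ a.s. Conversely, by measurable selection, every $\cF_s$-measurable
matrix with values in $\cB(s,t)$ equals $A_t-A_s$ for a control whose path on $[s,t]$ is
chosen at time $s$.

A \emph{mix} with weights $\lambda\in\R^m$ has exposure $Y\lambda$, and
$-\xi_T(Y\lambda)=\lambda'M_T/\sqrt{\lambda'A_T\lambda}$. We fix a closed convex cone
$\Lambda\subset\R^m$ of weights, with nonempty interior. We also fix a linear subspace
$H\ne\R^m$, with orthogonal projection $P_H$. A mix is \emph{hedged} if
$P_HA_T\lambda=0$. This says that its realised covariance with every mix in $H$ is zero.
As in performance attribution, the hedged weights are known only at maturity, and
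\eqref{wealth} is read pathwise. For $H=\{0\}$ every mix is hedged. Set
\[
g(\lambda,a)=(\lambda'a\lambda,\,P_Ha\lambda)\in\R\times H,\qquad \iota=(1,0),
\]
\begin{equation}\label{Z}
Z=\sup\{\lambda'M_T:\ \lambda\in\Lambda,\ g(\lambda,A_T)=\iota\},\qquad\sup\emptyset=-\infty .
\end{equation}
Thus $Z>z$ means that some hedged mix in $\Lambda$ breaches its VaR at time $T$.
For invertible $A_T$ we have
\[
Z\le\chi:=(M_T'A_T^{-1}M_T)^{1/2},
\]
with equality if $\Lambda=\R^m$ and $H=\{0\}$.

\section{Optimisation problems}\label{sec:Op}

\subsection{Unrestricted revisions}

The first problem is to find
\begin{equation}\label{prob1}
p(z)=\sup_{Y\in\cY}\P(Z>z)\qquad\text{and}\qquad
\beta_\alpha=\inf\{z:p(z)\le\alpha\}.
\end{equation}
So $\beta_\alpha$ is the smallest multiplier that is safe at level $\alpha$ for all
strategies. We use three conditions.
\begin{itemize}
\item[(A1)] Every matrix in $\cB$ is positive definite.
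\item[(A2)] The set $\cA_0$ contains a positive definite matrix.
\item[(A3)] For at least one $\lambda$, the set $g(\lambda,\cA_T)$ has nonempty interior in $\R\times H$.
\end{itemize}
For $H=\{0\}$, condition (A3) only says that $\cA_T$ is not a single point.
To describe the solution, let $\un s(\lambda)$ and $\ov s(\lambda)$ be the minimum and the
maximum of $\sqrt{\lambda'a\lambda}$ over $a\in\cA_T$. Define
\begin{equation}\label{etaD}
\eta(\lambda)=\frac{\ov s(\lambda)-\un s(\lambda)}{\ov s(\lambda)+\un s(\lambda)},\qquad
D(\lambda)=\max\big\{\sqrt{\det b}:\ b\in\cB,\ g(\lambda,b)=\iota\big\},
\end{equation}
with $0/0=0$ and $\max\emptyset=0$. Under (A1) the function $D$ is bounded, upper
semicontinuous and compactly supported.

\begin{theorem}\label{Th1}
Assume {\rm(A1)--(A3)}. Then
\begin{equation}\label{main}
\lim_{z\to\infty}\frac{p(z)}{(2\pi)^{-m/2}z^me^{-z^2/2}}
=C_*:=\int_\Lambda\eta(\lambda)D(\lambda)\,\d\lambda .
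\end{equation}
If $C_*>0$, then, as $\alpha\to0$,
\begin{equation}\label{beta}
\beta_\alpha^2=2\ln\frac1\alpha+m\ln\ln\frac1\alpha+2\ln C_*-m\ln\pi+o(1).
\end{equation}
\end{theorem}

The nearly extremal strategies have three phases. They first read off the direction
$\lambda$ in which losses are developing. Next they steer $A_T$ to the maximiser in
\eqref{etaD}, which is a constrained $D$-optimal design. In a final period of order
$z^{-2}$ they switch between the extreme volatilities of the mix $\lambda$. This last
phase produces the factor $\eta(\lambda)$.

\begin{corollary}\label{Co1}
Assume {\rm(A1)} and {\rm(A2)}, let $H=\{0\}$, and suppose that $\cA_T$ is not a single
point. Then $C_*>0$. In particular, for $\Lambda=\R^m$,
\[
\sup_{Y\in\cY}\P\big(M_T'A_T^{-1}M_T>z^2\big)\sim\frac{C_*}{\omega_m}\,\P(\chi^2_{m+2}>z^2),
\]
where $\omega_m$ is the volume of the unit ball in $\R^m$. If
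$\cA_t\equiv\{a:q^2I\le a\le I\}$ with $0<q<1$, then
\[
\frac{C_*}{\omega_m}=m\,\frac{1-q}{1+q}\int_1^{1/q}s^{m-2}\,\d s .
\]
\end{corollary}

\begin{corollary}\label{Co2}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $\cA_T$ has nonempty interior in the
space of symmetric matrices. Let $\Lambda=\{\lambda_1\ge0\}$ and $H=\{\lambda_1=0\}$. Then
\[
Z=(A_T^{-1}M_T)_1\big/\sqrt{(A_T^{-1})_{11}}
\]
is standard normal for every nonrandom strategy, but \eqref{main} holds with $C_*>0$.
\end{corollary}

For one portfolio we obtain the worst value of the quantile used in \cite{CP}.

\begin{corollary}\label{Co3}
Let $m=1$ and $\cA_t=[\un v_t^2,\ov v_t^2]$, where $\|\un v\|_T>0$, $\ov v_0>0$ and
$\un v_T<\ov v_T$. Put
\[
C_1=\frac{\ov v_T-\un v_T}{\ov v_T+\un v_T}\,\ln\frac{\|\ov v\|_T}{\|\un v\|_T}.
\]
Then, as $\alpha\to0$,
\[
\sup_{y\in\cY}\P(\xi_T(y)<z_\alpha)\sim2C_1\alpha\ln\frac1\alpha,\qquad
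\inf_{y\in\cY}\tau_T(\alpha,y)=-\Big(2\ln\frac1\alpha+\ln\ln\frac1\alpha+\ln\frac{C_1^2}{\pi}+o(1)\Big)^{1/2}.
\]
\end{corollary}

\begin{remark}
If $\cK_t$ does not depend on $t$, Brownian scaling shows that $p$ does not depend on $T$.
Then $\beta_\alpha$ is the smallest safe multiplier at each date of $(0,T]$, as needed for
the uniform bounds of \cite{KP,CP}. Suppose instead that $0\in\cK_t$ for $t\ge t'$.
Trading can then be stopped at a breach, so $p(z)$ is also the largest probability of a
breach at some date of $[t',T]$. In this case $\eta=1$ almost everywhere.
\end{remark}

\begin{remark}
For $\Lambda=\R^m$, the variable $Z^2$ is the Wald statistic under the null hypothesis
$\vartheta\in H$ in the regression with observations $Y_t\vartheta\,\d t+\d W_t$.
Theorem~\ref{Th1} therefore also gives its worst tail under adaptive design.
All our results are limits as $z\to\infty$; we do not prove a rate of convergence.
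\end{remark}

\subsection{Finitely many revisions}

Let $\cY_k$ consist of those $Y\in\cY$ for which there are nonrandom dates
$0=t_0<t_1<\dots<t_{k+1}=T$ such that the path of $Y$ on each $[t_j,t_{j+1})$ is
$\cF_{t_j}$-measurable. Thus $\cY_0$ is the class of nonrandom strategies. The second
problem is to find
\[
p_k(z)=\sup_{Y\in\cY_k}\P(Z>z),
\]
where the dates are optimised too. We replace (A1) and (A2) by a stronger condition.
\begin{itemize}
\item[(A4)] There is $c>0$ such that $a\ge cI$ for all $a\in\cA_t$ and all $t\in[0,T]$.
\end{itemize}

\begin{theorem}\label{Th2}
Assume {\rm(A3)}, {\rm(A4)} and $C_*>0$. For every $k\ge1$ there are constants
$0<c_k<c_k'<\infty$ such that, for all large $z$,
\[
c_k\,z^{m-2^{1-k}}e^{-z^2/2}\le p_k(z)\le c_k'\,z^{m-2^{1-k}}e^{-z^2/2}.
\]
\end{theorem}

For $Z=\chi$ the formula also holds with $k=0$, because then $Z^2\sim\chi^2_m$.
In the setting of Corollary~\ref{Co2} and under (A4), a single revision raises the power
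of $z$ from $-1$ to $m-1$.

\section{Proofs}\label{sec:Pr}

Throughout, $z\to\infty$ along an arbitrary sequence. The letters $c,c'$ denote positive
constants that depend neither on $z$ nor on the strategy. We put
$\psi(x)=e^{-x}{\bf 1}_{\{x>0\}}$. We often use the following fact, which is seen by
comparing support functions. If a compact convex set contains a ball of radius $2\rho$,
then every compact convex set within Hausdorff distance $\rho$ of it contains the
concentric ball of radius $\rho$.

Call $\lambda$ \emph{regular} if $g(\lambda,\cA_T)$ has nonempty interior,
$\iota\notin\partial g(\lambda,\cB)$ and $\lambda\notin\partial\Lambda$. By
Lemma~\ref{LeReg} almost every $\lambda$ is regular. At a regular point
$\un s(\lambda)<\ov s(\lambda)$. Call $\lambda$ \emph{good} if it is regular,
$\lambda\in\Lambda$ and $D(\lambda)>0$.

\subsection{Proof of Theorem \ref{Th1}}

\paragraph{Step 1. Change of measure.}
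For $Y\in\cY$ and $\lambda\in\R^m$ set
\[
L_t(\lambda)=z\lambda'M_t-\frac{z^2}2\lambda'A_t\lambda-\frac{z^2}2,\qquad
\frac{\d\P^\lambda}{\d\P}=e^{L_T(\lambda)+z^2/2}.
\]
Since $Y$ is bounded, $\P^\lambda$ is a probability measure. Under it,
$N_t=M_t-zA_t\lambda$ is a martingale with bracket $A$. Hence
\begin{equation}\label{subG}
\P^\lambda\Big(\sup_{s\le u\le t}|N_u-N_s|>x\sqrt{t-s}\Big)\le c\,e^{-c'x^2},
\end{equation}
with constants independent of $\lambda$. When $A_t$ is invertible, $L_t$ is maximal at
\begin{equation}\label{hat}
\wh\lambda_t=z^{-1}A_t^{-1}M_t=\lambda+z^{-1}A_t^{-1}N_t .
\end{equation}
With $U=(\chi^2-z^2)/2$ we have, for every $\nu\in\R^m$,
\begin{equation}\label{square}
L_T(\nu)=U-\frac{z^2}2(\nu-\wh\lambda_T)'A_T(\nu-\wh\lambda_T).
\end{equation}
Therefore $\int e^{L_T(\lambda)}\d\lambda=(2\pi)^{m/2}z^{-m}(\det A_T)^{-1/2}e^U$, and
Fubini's theorem gives
\begin{equation}\label{mix}
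\P(Z>z)=(2\pi)^{-m/2}z^me^{-z^2/2}\int_{\R^m}I(\lambda)\,\d\lambda,\qquad
I(\lambda)=\E^\lambda\big[\sqrt{\det A_T}\,e^{-U};\,Z>z\big].
\end{equation}
On $\{Z>z\}$ we have $U>0$, so $I$ is bounded. By (A1),
$\chi\ge cz|\lambda|-c'|N_T|$. Together with \eqref{subG}, applied for large
$|\lambda|$, this yields
\begin{equation}\label{dom}
I(\lambda)\le c\,e^{-c'|\lambda|^2}\qquad(z\ge1,\ \lambda\in\R^m).
\end{equation}

\paragraph{Step 2. The final period.}
From now on $\lambda$ is fixed, constants may depend on it, and $o_P$ refers to
$\P^\lambda$. Fix an integer $\ell\ge1$ and put
\[
t_*=T-\ell z^{-2},\qquad \wt\lambda=\wh\lambda_{t_*},\qquad
\wt L_t=L_t(\wt\lambda)\quad(t\ge t_*).
\]
By (A1), $A_{t_*}^{-1}$ is bounded for large $z$. By \eqref{subG} and \eqref{hat}, the
event $\Omega_z=\{|\wt\lambda-\lambda|\le z^{-1/2}\}$ has probability $1-o(1)$, and
$z(\wh\lambda_T-\wt\lambda)=o_P(1)$. So \eqref{square} gives
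\begin{equation}\label{UL}
0\le U-\wt L_T=o_P(1).
\end{equation}
Moreover,
\[
\d\wt L_t=z\wt\lambda'\,\d N_t+z^2\big(\wt\lambda'a_t\lambda-\tfrac12\wt\lambda'a_t\wt\lambda\big)\d t .
\]
Let $V$ be the function of Lemma~\ref{LeV} for some $0<s_1<s_2$, and let
$\Gamma=V_{xx}+V_x$. Fix $\delta>0$ and $x_0\in\R$, and put
$\Xi_t=(\delta+z^2(T-t),\wt L_t+x_0)$. We apply It\^o's formula on
$\Omega_z\in\cF_{t_*}$. There, replacing $\wt\lambda$ by $\lambda$ in the coefficients
costs $O(z^{-1/2})$, because the derivatives of $V$ are bounded. Hence
\begin{equation}\label{Ito}
\E^\lambda V(\Xi_T)=\E^\lambda V(\Xi_{t_*})
+\E^\lambda\int_{t_*}^Tz^2\Big(\tfrac12\lambda'a_t\lambda\,\Gamma(\Xi_t)-V_u(\Xi_t)\Big)\d t+o(1).
\end{equation}
The complement of $\Omega_z$ contributes $o(1)$, since all three random variables are
bounded. These estimates are uniform in $Y\in\cY$.

\paragraph{Step 3. The upper bound.}
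Let $\lambda$ be regular, and let $Y$ depend on $z$ in any way. Restricting the
expectation in $I(\lambda)$ to
\[
E_z=\{Z>z,\ U\le z,\ |N_T|\le\sqrt z\}
\]
changes it by $o(1)$. On $E_z$ there is $\nu\in\Lambda$ with $g(\nu,A_T)=\iota$ and
$\nu'M_T>z$. Then $L_T(\nu)>0$, so \eqref{square} and \eqref{hat} give
$|\nu-\lambda|\le cz^{-1/2}$. Now $\cB$ is compact and $\Lambda$ is closed. If
$\lambda\notin\Lambda$ or $D(\lambda)=0$, it follows that $E_z$ is empty for large $z$.
Otherwise $\sqrt{\det A_T}\le D(\lambda)+o(1)$ uniformly on $E_z$. Thus
\begin{equation}\label{up1}
I(\lambda)\le{\bf 1}_\Lambda(\lambda)D(\lambda)\,\E^\lambda\psi(U)+o(1).
\end{equation}

We claim that $\limsup\E^\lambda\psi(U)\le\eta(\lambda)$. If $\un s(\lambda)=0$, then
$\eta(\lambda)=1$ and this is trivial. Otherwise take $0<s_1<\un s(\lambda)$ and
$s_2>\ov s(\lambda)$. For large $z$ we have $s_1^2\le\lambda'a_t\lambda\le s_2^2$ on
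$[t_*,T]$. By Lemma~\ref{LeV}(i) the integrand in \eqref{Ito} is then nonpositive.
Take $\ve>0$, $x_0=2\ve$ and $\delta$ small. By \eqref{UL} and Lemma~\ref{LeV}(iv),(ii),
\begin{align*}
\E^\lambda\psi(U)&\le\E^\lambda\big[e^{-\wt L_T};\wt L_T>-\ve\big]+o(1)
\le e^{2\ve}\big(\E^\lambda V(\Xi_T)+\ve\big)+o(1)\\
&\le e^{2\ve}\Big(\frac{s_2-s_1}{s_2+s_1}+\frac1{s_1\sqrt\ell}+\ve\Big)+o(1).
\end{align*}
Letting $\ell\to\infty$, $\ve\to0$, $s_1\uparrow\un s(\lambda)$ and
$s_2\downarrow\ov s(\lambda)$ proves the claim. Now choose nearly optimal strategies in
\eqref{prob1}. By \eqref{mix}, \eqref{dom}, \eqref{up1} and the reverse Fatou lemma,
the upper limit of the ratio in \eqref{main} is at most $C_*$.

\paragraph{Step 4. The steering rule.}
For the lower bound we need strategies that do not depend on $\lambda$. Fix $a^\circ$ in
the relative interior of $\cA_T$. Take a small $\ve>0$ and nonrandom dates
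$\ve=t_1<\dots<t_{J+1}\le T$. The dates and their number may depend on $z$. We require
that the remaining times $\Delta_j=T-t_j$ satisfy
\[
\Delta_2\to0,\qquad \Delta_{j+1}\le\Delta_j/2 .
\]
On $[0,\ve]$ use a nonrandom control, independent of $z$, for which $A_\ve$ is positive
definite. This is possible by (A2). At time $t_j$, $1\le j\le J$, form the set
\[
\cB_j=A_{t_j}+\cB(t_j,t_{j+1})+\Delta_{j+1}a^\circ .
\]
Let $b_j$ maximise the determinant over $\{b\in\cB_j:g(\wh\lambda_{t_j},b)=\iota\}$,
and trade so that
\[
A_{t_{j+1}}=b_j-\Delta_{j+1}a^\circ .
\]
If there is no such $b$, we say that step $j$ \emph{fails}, and we use a fixed admissible
control on that step. Since $A_t^{-1}\le A_\ve^{-1}$ for $t\ge\ve$, formula \eqref{hat} gives
\begin{equation}\label{incr}
\E^\lambda|\wh\lambda_t-\wh\lambda_s|^2\le c_\ve(t-s)z^{-2},\qquad\ve\le s\le t\le T .
\end{equation}
Here and below only the constants written $c_\ve$ may depend on $\ve$.

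\begin{lemma}\label{LeSteer}
Let $\lambda$ be good and let $\ve$ be sufficiently small, depending on $\lambda$. For
large $z$ there is an event $F\in\cF_{t_J}$ with
\begin{equation}\label{fail}
\P^\lambda(F^c)\le c_\ve\sum_{j=2}^J\frac{\Delta_{j-1}}{z^2\Delta_j^2}+o(1)
\end{equation}
on which no step fails, $|\wh\lambda_{t_J}-\lambda|\le z^{-1/2}$, and
$\sqrt{\det A_T}\ge D(\lambda)-c\ve$, whatever control is used after $t_{J+1}$.
\end{lemma}

\begin{proof}
For a constant $\rho'>0$ chosen below, let $F$ be the event that
\[
|\wh\lambda_{t_j}-\lambda|\le z^{-1/2}\quad(1\le j\le J),\qquad
|\wh\lambda_{t_j}-\wh\lambda_{t_{j-1}}|\le\rho'\Delta_j\quad(2\le j\le J).
\]
Then \eqref{fail} follows from \eqref{subG}, \eqref{incr} and Chebyshev's inequality.
We work on $F$.

Consider the first step. For large $z$ the set $\cB_1$ is within distance $c\ve$ of $\cB$.
As $\lambda$ is good, $\iota$ is interior to $g(\lambda,\cB)$. So for small $\ve$ the set
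$g(\wh\lambda_{t_1},\cB_1)$ contains a closed ball about $\iota$ whose radius $\rho$ does
not depend on $\ve$. Let $b^*$ attain $D(\lambda)$, and take $b'\in\cB_1$ with
$|b'-b^*|\le c\ve$. The vector $w=g(\wh\lambda_{t_1},b')-\iota$ has norm at most $c\ve$.
If $w\ne0$, choose $b''\in\cB_1$ with $g(\wh\lambda_{t_1},b'')=\iota-\rho w/|w|$, and
replace $b'$ by $(\rho b'+|w|b'')/(\rho+|w|)$. We obtain a matrix in $\cB_1$ that
satisfies the constraint and lies within $c\ve$ of $b^*$. So the first step does not
fail, and $\sqrt{\det b_1}\ge D(\lambda)-c\ve$. Since $|A_T-b_1|\le c\Delta_2$, the bound
for $\det A_T$ follows.

Let $j\ge2$ and suppose that step $j-1$ has not failed. Then
\[
\cB_j=b_{j-1}+(t_{j+1}-t_j)\Big(\frac{\cB(t_j,t_{j+1})}{t_{j+1}-t_j}-a^\circ\Big),
\qquad t_{j+1}-t_j\ge\Delta_j/2 .
\]
Linear maps preserve relative interiors, so $g(\lambda,a^\circ)$ is interior to
$g(\lambda,\cA_T)$. By \eqref{Aumann} there is therefore $\rho''>0$ such that, for large
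$z$, the set $g(\wh\lambda_{t_j},\cB_j)$ contains the ball of radius $\rho''\Delta_j$ about
$g(\wh\lambda_{t_j},b_{j-1})$. This centre is within $c\rho'\Delta_j$ of
$g(\wh\lambda_{t_{j-1}},b_{j-1})=\iota$. If $c\rho'<\rho''$, step $j$ does not fail.
\end{proof}

\paragraph{Step 5. The lower bound.}
The strategy has parameters $\ve,\delta>0$ and integers $\ell,n\ge1$. Up to time $t_*$
use the steering rule with
\[
\Delta_j=2^{J+1-j}\ell z^{-2}\quad(2\le j\le J+1),
\]
where $J$ is such that $z^{-1/2}\le\Delta_2<2z^{-1/2}$. Then $t_{J+1}=t_*$, and the sum in
\eqref{fail} is at most $T/z+2/\ell$. For $\nu\in\R^m$ put
\[
s_1(\nu)=\big((1-\ve)\un s(\nu)^2+\ve\ov s(\nu)^2\big)^{1/2},\qquad s_2(\nu)=\ov s(\nu).
\]
Divide $[t_*,T]$ into $n\ell$ equal intervals. At the start of such an interval $[t,t']$,
let $i=2$ if
\[
\wt L_t-2\ve+\tfrac12s_1(\wt\lambda)s_2(\wt\lambda)\big(\delta+z^2(T-t)\big)\le0,
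\]
and let $i=1$ otherwise. Choose $A_{t'}-A_t\in\cB(t,t')$ so that
$\wt\lambda'(A_{t'}-A_t)\wt\lambda/(t'-t)$ is as close as possible to $s_i(\wt\lambda)^2$.
This defines a strategy in $\cY$ without reference to $\lambda$.

Fix a good $\lambda$ and write $s_i=s_i(\lambda)$. Take $\ve$ so small that
Lemma~\ref{LeSteer} applies, $D(\lambda)>c\ve$, and
\begin{equation}\label{inside}
s_1^2<\lambda'a^\circ\lambda<s_2^2 .
\end{equation}
We use Step 2 with these $s_1,s_2$ and with $x_0=-2\ve$.

\emph{The state at time $t_*$.} On $F$ we have $A_{t_*}=b_J-\ell z^{-2}a^\circ$.
Since $M_{t_*}=zA_{t_*}\wt\lambda$,
\begin{equation}\label{state}
(2\wt L_{t_*},\,zP_HM_{t_*})=z^2\big(g(\wt\lambda,A_{t_*})-\iota\big)
=-\ell g(\wt\lambda,a^\circ)+z^2\big(g(\wt\lambda,b_J)-g(\wh\lambda_{t_J},b_J)\big).
\end{equation}
Let $F'$ be the part of $F\cap\Omega_z$ on which the last term has norm at most
$\ell^{3/4}$. We have $t_*-t_J=\ell z^{-2}$. So \eqref{incr} and \eqref{fail} give
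\[
\P^\lambda(F')\ge1-c_\ve\ell^{-1/2}-o(1).
\]
By \eqref{inside}, \eqref{state} and Lemma~\ref{LeV}(iii),
\begin{equation}\label{low1}
\liminf_{\ell\to\infty}\,\liminf_{z\to\infty}\,\E^\lambda V(\Xi_{t_*})\ge\frac{s_2-s_1}{s_2+s_1}.
\end{equation}

\emph{The integral in \eqref{Ito}.} On $\Omega_z$ the process $\Xi$ moves by
$O(n^{-1/2})$ in mean during each of the $n\ell$ intervals. The functions $\Gamma$ and
$V_u$ are Lipschitz. So freezing $\Xi$ at the left endpoints changes the expected
integral by $O(n^{-1/2})+o(1)$, for fixed $\ve,\delta,\ell$. By \eqref{Aumann}, on
$\Omega_z$ the interval $[t,t']$ then contributes
\[
n^{-1}\Big(\tfrac12s_i^2\,\Gamma(\Xi_t)-V_u(\Xi_t)\Big)+o(1).
\]
By Lemma~\ref{LeV}(i) the bracket vanishes if $i$ corresponds to the side of the line
$x=-s_1s_2u/2$ on which $\Xi_t$ lies. Otherwise $\Xi_t$ is within $o(1)$ of that line,
because $s_1(\wt\lambda)s_2(\wt\lambda)=s_1s_2+o(1)$. The bracket is then $o(1)$, since
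$\Gamma$ and $V_u$ vanish on the line. Hence
\begin{equation}\label{low2}
\E^\lambda V(\Xi_T)\ge\E^\lambda V(\Xi_{t_*})-O(n^{-1/2})-o(1).
\end{equation}

\emph{The breach.} On $F'$, formula \eqref{state} gives $P_HM_{t_*}=O(1/z)$. Also
$M_T-M_{t_*}=o_P(1)$, so $P_HM_T=o_P(1)$ on $F'$. Put
\[
\nu=A_T^{-1}(M_T-P_HM_T).
\]
Then $P_HA_T\nu=0$ and $\nu/z=\lambda+o_P(1)$ on $F'$. Since $\lambda$ is interior to
$\Lambda$, outside an event of probability $o(1)$ we have $\nu\in\Lambda$ and
$\nu'M_T>0$ on $F'$. There $Z>0$ and
\[
Z^2\ge\frac{(\nu'M_T)^2}{\nu'A_T\nu}\ge2\nu'M_T-\nu'A_T\nu
=z^2+2U-(P_HM_T)'A_T^{-1}P_HM_T .
\]
So, up to an event of probability $o(1)$, the event $F'\cap\{\wt L_T>\ve\}$ is contained in
$\{Z>z\}$. Now \eqref{UL}, Lemma~\ref{LeSteer} and Lemma~\ref{LeV}(iv) give, for small $\delta$,
\begin{align*}
I(\lambda)&\ge(D(\lambda)-c\ve)\Big(\E^\lambda\big[e^{-\wt L_T};\wt L_T>\ve\big]-c_\ve\ell^{-1/2}\Big)-o(1)\\
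&\ge(D(\lambda)-c\ve)\Big(e^{-2\ve}\big(\E^\lambda V(\Xi_T)-\ve\big)-c_\ve\ell^{-1/2}\Big)-o(1).
\end{align*}
Combining this with \eqref{low1} and \eqref{low2}, we obtain for every good $\lambda$
\[
\liminf_{\ve\to0}\ \liminf_{\delta\to0}\ \liminf_{\ell\to\infty}\ \liminf_{n\to\infty}\ \liminf_{z\to\infty}\ I(\lambda)\ \ge\ \eta(\lambda)D(\lambda).
\]
For each choice of the parameters, the ratio in \eqref{main} is at least
$\int I(\lambda)\d\lambda$. Since $I\ge0$, we may apply Fatou's lemma to each of the five
limits, taken along sequences. So the lower limit of the ratio is at least $C_*$, and
\eqref{main} is proved.

Finally, let $C_*>0$. Let $z^2$ be the right side of \eqref{beta} with $o(1)$ replaced by a
fixed real number $h$. By \eqref{main}, $p(z)/\alpha\to e^{-h/2}$ as $\alpha\to0$.
Since $p$ is nonincreasing and $h$ is arbitrary, \eqref{beta} follows. \qed

\subsection{Proof of Corollaries \ref{Co1}--\ref{Co3}}

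Under (A3) we have $\eta>0$ almost everywhere. By the second assertion of
Lemma~\ref{LeReg}, $C_*>0$ as soon as there is one $\lambda$ in the interior of $\Lambda$
for which $g(\lambda,\cA_T)$ has nonempty interior and $D(\lambda)>0$.

For Corollary~\ref{Co1}, take a regular $\lambda\in\Lambda$ and rescale it so that
$\lambda'b\lambda=1$ for some $b\in\cB$. This gives $C_*>0$. The chi-square form follows
from
\[
\P(\chi^2_{m+2}>z^2)\sim\omega_m(2\pi)^{-m/2}z^me^{-z^2/2}.
\]
In the example we may take $T=1$, and $\eta=(1-q)/(1+q)$. Apply Hadamard's inequality in
an orthonormal basis containing $\lambda/|\lambda|$. It gives $D(\lambda)=1/|\lambda|$ for
$1\le|\lambda|\le1/q$, attained by a diagonal matrix. Elsewhere $D=0$. It remains to
integrate in polar coordinates.

In Corollary~\ref{Co2}, the only $\lambda\in\Lambda$ with $g(\lambda,b)=\iota$ is
$b^{-1}e_1/\sqrt{(b^{-1})_{11}}$, where $e_1$ is the first coordinate vector. This gives
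the formula for $Z$. This $\lambda$ is interior to $\Lambda$ and does not lie in $H$. So
$a\mapsto g(\lambda,a)$ maps the symmetric matrices onto $\R\times H$. Hence (A3) holds and
$C_*>0$.

For Corollary~\ref{Co3}, take $\Lambda=[0,\infty)$ and $H=\{0\}$, so that $Z=-\xi_T(y)$.
Then $D(\lambda)=1/\lambda$ on $[1/\|\ov v\|_T,1/\|\un v\|_T]$, and $D=0$ elsewhere in
$\Lambda$. Thus $C_*=C_1$. The first formula follows from
$\alpha\sim\varphi(z_\alpha)/|z_\alpha|$, where $\varphi$ is the normal density. The second
follows as \eqref{beta} did. Indeed, $p(z)>\alpha$ implies $\inf_y\tau_T\le-z$, and
$p(z)<\alpha$ implies $\inf_y\tau_T\ge-z$. \qed

\subsection{Proof of Theorem \ref{Th2}}

\paragraph{The upper bound.}
Let $Y\in\cY_k$. The constants below do not depend on its dates. It suffices to bound
$\P(\chi>z)$. By \eqref{mix} and \eqref{dom}, applied to $\chi$ at the level $z+1$,
\[
\P(\chi>z+1)\le cz^me^{-z}e^{-z^2/2},
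\]
which is negligible. On $\{z<\chi\le z+1\}$, and for large $z$, the ball of radius $1/z$
about $\wh\lambda_T$ lies in a fixed compact annulus ${\cal R}\not\ni0$. By \eqref{square},
$L_T>-c_0$ on this ball, for a constant $c_0$. Integrating over the ball and changing the
measure, we get
\begin{equation}\label{k1}
\P(z<\chi\le z+1)\le cz^m\int_{\cal R}\P(L_T(\lambda)>-c_0)\,\d\lambda
\le c'z^me^{-z^2/2}\int_{\cal R}\E^\lambda\psi(L_T(\lambda)+c_0)\,\d\lambda .
\end{equation}

Put $x_j=L_{t_j}(\lambda)+c_0$ and $w_j=1+z^2(T-t_j)$, so that $w_{k+1}=1$. Under
$\P^\lambda$ and given $\cF_{t_{j-1}}$, the increment $x_j-x_{j-1}$ is
$\cN(v/2,v)$ with $v=z^2\lambda'(A_{t_j}-A_{t_{j-1}})\lambda$. By (A4), $v$ lies between
two constant multiples of $w_{j-1}-w_j$, uniformly in $\lambda\in{\cal R}$. Start from
$\psi(x)\le e^{-|x|}$ and apply Lemma~\ref{LeG} for $j=k+1,\dots,2$. This gives
\[
\E^\lambda\psi(x_{k+1})\le c\prod_{j=2}^{k+1}\min\Big(1,\frac{w_j}{\sqrt{w_{j-1}}}\Big)\,\E^\lambda e^{-|x_1|/w_1}.
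\]
For $0<\gamma\le1$ we have $\min(1,x)\le x^\gamma$. With $\gamma=2^{j-k-1}$ in the $j$-th
factor the product telescopes, and it is at most $w_1^{-2^{-k}}$. Next we show that
\begin{equation}\label{k2}
\int_{\cal R}\E^\lambda e^{-|x_1|/w_1}\,\d\lambda\le c\,w_1z^{-2}.
\end{equation}
This is trivial if $t_1\le T/2$. Otherwise $A_{t_1}$ is nonrandom, with eigenvalues bounded
away from $0$ and $\infty$. The variable $x_1$ has the law of
\[
z^2(s^2-1)/2+zs\,G+c_0,\qquad s=|A_{t_1}^{1/2}\lambda|,\quad G\sim\cN(0,1),
\]
and $s$ stays in a fixed interval $[s',s'']$ with $s'>0$. If $|G|\le zs'/2$, the derivative
of this expression in $s$ is at least $z^2s'/2$. The event $|G|>zs'/2$ has probability
$O(z^{-2})$. Integrating in polar coordinates for $A_{t_1}^{1/2}\lambda$ gives \eqref{k2}.

Since $w_1\le cz^2$, the last integral in \eqref{k1} is at most
$cw_1^{1-2^{-k}}z^{-2}\le c'z^{-2^{1-k}}$.

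\paragraph{The lower bound.}
Use the steering rule of Step 4 with $J=k$, $t_{k+1}=T$ and
\[
\Delta_j=\kappa z^{-1}\sqrt{\Delta_{j-1}}\qquad(2\le j\le k),
\]
where $\kappa$ is a parameter. This strategy lies in $\cY_k$. For $1\le j\le k$ the number
$z^2\Delta_j$ has exact order $z^{2^{2-j}}$, so the requirements on the dates hold for
large $z$. The sum in \eqref{fail} is at most $k/\kappa^2$.

Fix a good $\lambda$. Choose a small rational $\ve$, and then large integers $\kappa$ and
$\kappa'$, so that $F''=F\cap\{|N_{t_k}|\le\kappa'\}$ has probability at least $1/2$ for
large $z$. Constants may now depend on these choices. On $F''$ the vector
$\nu=\wh\lambda_{t_k}$ lies in $\Lambda$ and satisfies $g(\nu,A_T)=\iota$. Put
\[
w=M_T-zA_T\nu=N_T-N_{t_k}-(A_T-A_{t_k})A_{t_k}^{-1}N_{t_k}.
\]
Then, on $F''$,
\[
Z\ge z+\nu'w,\qquad U=z\nu'w+\tfrac12w'A_T^{-1}w .
\]
Given $\cF_{t_k}$, the vector $w$ is Gaussian. On $F''$ its mean is $O(\Delta_k)$, and by
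(A4) its covariance lies between $c\Delta_kI$ and $c'\Delta_kI$. So its density is at
least $c\Delta_k^{-m/2}$ on the ball $|w|\le\sqrt{\Delta_k}$. Since
$z\sqrt{\Delta_k}\to\infty$, the event
\[
\{|w|\le\sqrt{\Delta_k},\ \ 0<\nu'w<1/z\}
\]
has conditional probability at least $c/(z\sqrt{\Delta_k})\ge c'z^{-2^{1-k}}$. On it
$Z>z$ and $U\le c$. Therefore
\[
\liminf_{z\to\infty}z^{2^{1-k}}I(\lambda)>0 .
\]
The good points have positive measure, because $C_*>0$. There are only countably many pairs
$(\ve,\kappa)$, so one pair works on a set of positive measure. For this pair,
\eqref{mix} and Fatou's lemma complete the proof. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Properties of the switching function}

Let $0<s_1<s_2$ and $\eta_0=(s_2-s_1)/(s_2+s_1)$. For $u>0$ and $x\in\R$ put
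$\zeta_i=(x+s_i^2u/2)/(s_i\sqrt u)$. With $\Phi$ the normal distribution function, define
\begin{equation}\label{V}
V(u,x)=\begin{cases}
e^{-x}\Phi(\zeta_2-s_2\sqrt u)+\eta_0\Phi(\zeta_2),&x\le-s_1s_2u/2,\\[1mm]
e^{-x}\Phi(\zeta_1-s_1\sqrt u)+\eta_0\Phi(-\zeta_1),&x>-s_1s_2u/2 .
\end{cases}
\end{equation}
The function $e^xV$ is the value of a switching problem of the type solved in \cite{Mc}.
We verify directly the properties that we need.

\begin{lemma}\label{LeV}
Let $\Gamma=V_{xx}+V_x$.
\begin{itemize}
\item[\rm(i)] We have $V\in C^{1,2}$ and $V_u=\max_{s_1\le s\le s_2}s^2\Gamma/2$. The
maximum is attained at $s_2$ in the first region of \eqref{V} and at $s_1$ in the second.
On the dividing line $V_u=\Gamma=0$. For each $\delta>0$, the functions
$V,V_x,V_u,\Gamma$ are bounded and Lipschitz on $\{u\ge\delta\}$.
\item[\rm(ii)] $0\le V(u,x)\le\eta_0+1/(s_1\sqrt u)$.
\item[\rm(iii)] If $u\to\infty$ and $x/u\to-s^2/2$ with $s_1<s<s_2$, then $V(u,x)\to\eta_0$.
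\item[\rm(iv)] For every $\ve>0$, all sufficiently small $\delta$ and all $x$,
\[
e^{-x}{\bf 1}_{\{x>\ve\}}-\ve\le V(\delta,x)\le e^{-x}{\bf 1}_{\{x>-\ve\}}+\ve .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $G_i\sim\cN(x+s_i^2u/2,\,s_i^2u)$. Then
\[
e^{-x}\Phi(\zeta_i-s_i\sqrt u)=\E\psi(G_i),\qquad\Phi(\pm\zeta_i)=\P(\pm G_i>0).
\]
So each branch solves $V_u=s_i^2\Gamma/2$ and has bounded derivatives of all orders on
$\{u\ge\delta\}$. We use the identities
\[
e^{-x}\varphi(\zeta_i-s_i\sqrt u)=\varphi(\zeta_i),\qquad
\frac{1+\eta_0}{s_2}=\frac{1-\eta_0}{s_1}=\frac2{s_1+s_2}.
\]
They give, on both branches,
\[
V_x=-e^{-x}\Phi(\zeta_i-s_i\sqrt u)+\frac{2\varphi(\zeta_i)}{(s_1+s_2)\sqrt u},\qquad
V_u=-\frac{(x+s_1s_2u/2)\,\varphi(\zeta_i)}{(s_1+s_2)\,u^{3/2}} .
\]
On the dividing line $\zeta_2=-\zeta_1$ and $\zeta_2-s_2\sqrt u=\zeta_1-s_1\sqrt u$. So the
two expressions for $V$, and for $V_x$, agree there, and $V_u=\Gamma=0$ from both sides.
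Moreover, $\Gamma$ has the sign of $V_u$. This proves (i).

We have $\E\psi(G_i)\le1/(s_1\sqrt u)$, because $\int\psi=1$. This gives (ii). In (iii) we
have in addition $\zeta_2\to+\infty$ and $\zeta_1\to-\infty$.

For (iv), the representation by $G_i$ shows that $V(\delta,x)\to\psi(x)$ as $\delta\to0$,
uniformly on $\{|x|\ge\ve\}$. Also $V+V_x>0$, so $e^xV$ increases in $x$. Its limit as
$x\to+\infty$ is $1$. Hence $0\le V\le e^{-x}$, which covers $|x|\le\ve$.
\end{proof}

\subsection{Regular points}

\begin{lemma}\label{LeReg}
Under {\rm(A1)} and {\rm(A3)}, almost every $\lambda\in\R^m$ is regular. Moreover, suppose
that $g(\lambda,\cA_T)$ has nonempty interior and $D(\lambda)>0$. Then every neighbourhood
of $\lambda$ contains a nonempty open set on which $D>0$.
\end{lemma}

\begin{proof}
The set $g(\lambda,\cA_T)$ has nonempty interior if and only if $g(\lambda,\cdot)$ maps
${\rm span}(\cA_T-\cA_T)$ onto $\R\times H$. This holds when a suitable minor, which is a
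polynomial in $\lambda$, is nonzero. By (A3) it holds on an open set ${\cal O}$ of full
measure. For $\lambda\in{\cal O}$ the set $g(\lambda,\cB)$ also has nonempty interior. This
follows from $\cB=\cB(0,s)+\cB(s,T)$ and \eqref{Aumann}.

Let $\lambda\in{\cal O}$ and $g(\lambda,b)=\iota$ with $b\in\cB$. Then $\lambda\notin H$,
because $b\lambda\perp H$ and $\lambda'b\lambda=1$. As $b$ is invertible, the derivative
\[
{\cal J}\nu=(2\lambda'b\nu,\,P_Hb\nu)
\]
of $g(\cdot,b)$ at $\lambda$ maps $\R^m$ onto $\R\times H$. Let $g(\lambda,\cB)$ contain the
ball $B(w,4\rho)$. Choose a bounded open ball $B_0\subset\R^m$ on which
$|\iota-{\cal J}\nu-w|<\rho$. By convexity, for small $t>0$ and uniformly in $\nu\in B_0$,
\begin{align*}
g(\lambda+t\nu,\cB)&\supset(1-t)\,g(\lambda+t\nu,b)+t\,g(\lambda+t\nu,\cB)\\
&\supset\iota+t\big({\cal J}\nu-\iota+O(t)+B(w,2\rho)\big).
\end{align*}
So $\iota$ is interior to $g(\cdot,\cB)$ at all points of $\lambda+tB_0$, for all small $t$.
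This proves the second assertion. It also shows that no point of the Borel set
$\{\lambda\in{\cal O}:\iota\in\partial g(\lambda,\cB)\}$ is a density point of that set. By
Lebesgue's density theorem the set is null. Finally, $\partial\Lambda$ is null because
$\Lambda$ is convex.
\end{proof}

\subsection{A Gaussian estimate}

\begin{lemma}\label{LeG}
Let $1\le w<w'$ and $G\sim\cN(v/2,v)$, where $c_1(w'-w)\le v\le c_2(w'-w)$ and $c_1>0$.
Then, with $c$ depending only on $c_1$ and $c_2$,
\[
\E e^{-|x+G|/w}\le c\,\min\big(1,w/\sqrt{w'}\big)\,e^{-|x|/w'},\qquad x\in\R .
\]
\end{lemma}

\begin{proof}
By the triangle inequality,
\[
e^{-|x+G|/w}\le e^{-|x|/w'}\;e^{|G|/w'}\;e^{-|x+G|(1/w-1/w')} .
\]
Also $\E e^{|G|/w'}\le2e^{c_2}$. This proves the bound with $1$ in place of the minimum. If
$w'\le2w$ this suffices, because then $w/\sqrt{w'}\ge1/2$.

Let $w'>2w$. Then $c_1w'/2\le v\le c_2w'$. So the density of $G$ at a point $y$, multiplied
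by $e^{|y|/w'}$, is at most $c/\sqrt{w'}$. The integral in $y$ of
$e^{-|x+y|(1/w-1/w')}$ is at most $4w$. This gives the bound with $w/\sqrt{w'}$.
\end{proof}

\end{document}
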